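# A Short Proof of Efficient Peakless Minimization on Bounded-degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the task of minimizing a peakless function on a known connected graph by querying its values. Sandrock, Lüderssen, Thiessen, and Gärtner showed that $4\Delta\log n$ queries suffice for $n$ nodes and maximum degree $\Delta$, by a reduction to an error-tolerant algorithm for graph search with edge queries. We give a short, self-contained proof. It rests on one observation: the lowest node in a closed neighborhood is either a minimizer or a step along a shortest path to every minimizer. The standard median argument then halves the set of candidates in each round and needs at most $(\Delta+1)\lfloor\log_2 n\rfloor+1$ queries. With one additional case, the algorithm needs $O\big(\frac{\Delta}{\log\Delta}\log n\big)$ queries for $\Delta\ge 2$. This matches the known worst-case lower bound for deterministic algorithms.

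**Keywords:** Peakless functions · Query complexity · Binary search in graphs.

## 1 Introduction

We consider an unknown function on the nodes of a known connected graph and ask how many of its values must be revealed to locate a minimum. Without assumptions, all of them may be needed. A natural convexity assumption, due to Chepoi [5], is that the function is *peakless*: once it rises along a shortest path, it keeps rising. Sandrock et al. [13, Theorem 1] proved that $4\Delta\log n$ queries then suffice, where $n$ is the number of nodes and $\Delta$ is the maximum degree.

Their proof compares the values at the two ends of an edge and passes the outcome to a search algorithm of Dereniowski et al. [6]. Most of the work lies in the analysis of that algorithm. A single edge need not split the candidates evenly, so the algorithm switches between weighted edge medians and a separate routine for heavy nodes.

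We avoid this difficulty by querying a whole neighborhood and keeping only its lowest node. This node reveals the first step of a shortest path to a minimizer, which is the information that ordinary binary search on graphs [7] requires. The resulting proof uses no weights, no heavy nodes, and no external results. We make two contributions:

1. We prove from the definition that $(\Delta+1)\lfloor\log_2 n\rfloor+1$ queries suffice on every connected graph. This gives the theorem of Sandrock et al. with a smaller constant.
2. We refine the algorithm to $O\big(\frac{\Delta}{\log\Delta}\log n\big)$ queries for $\Delta\ge2$, which closes the $\log\Delta$ gap left open in [13].

## 2 Preliminaries

Let $G=(V,E)$ be a connected, undirected graph with $n$ nodes, maximum degree $\Delta$, and distance function $d$. We assume $n\ge2$, since a single node requires no query. We write $x\sim y$ for adjacent nodes, and $N[q]$ for the set consisting of $q$ and its neighbors. An algorithm knows $G$ and learns the value $f(v)$ of a function $f:V\to\mathbb R$ by *querying* $v$. It must return a *minimizer* of $f$, which need not be unique. All algorithms are deterministic. A *lowest* node of a set is one of smallest value, with ties broken arbitrarily.

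The function $f$ is *peakless* [5, 13] if every shortest path $(x,y,z)$ with two edges satisfies $f(y)\le\max(f(x),f(z))$, where equality is allowed only if $f(x)=f(z)$. In particular, $f(x)<f(y)$ forces $f(y)<f(z)$. Thus, on any shortest path, every step after a strict ascent is again a strict ascent. We use this in the following form:

$$\text{if } x\sim y,\quad d(y,t)<d(x,t),\quad\text{and}\quad f(t)<f(y),\qquad\text{then } f(y)<f(x). \tag{P}$$

Indeed, there is a shortest path $(t,\dots,y,x)$. It ascends somewhere between $t$ and $y$, so it also ascends in its last step.

For a set $S\subseteq V$ of *candidates* and nodes $x,y\in V$, let

$$S(x,y)=\{s\in S \mid d(y,s)<d(x,s)\}$$

be the candidates that we approach when moving from $x$ to $y$. Note that $S(x,x)=\emptyset$. A *median* of $S$ is a node $q\in V$, not necessarily in $S$, that minimizes $\sum_{s\in S}d(q,s)$.

## 3 Optimizing Peakless Functions

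Section 3.1 contains the entire proof of the main theorem. Section 3.2, which that proof does not need, removes a further factor of $\log\Delta$.

### 3.1 Minimization by Halving

**Theorem 1.** *A minimizer of a peakless function on a connected graph with $n\ge2$ nodes and maximum degree $\Delta$ can be found with at most $(\Delta+1)\lfloor\log_2 n\rfloor+1$ queries. Moreover, $3\Delta\ln n$ queries suffice.*

The second bound is smaller than $4\Delta\log n$, whether that logarithm is binary or natural. The algorithm is as follows.

> 1. Set $S\leftarrow V$.
> 2. While $|S|>1$: take a median $q$ of $S$, query all of $N[q]$, let $u$ be a lowest node of $N[q]$, and set $S\leftarrow S(q,u)$.
> 3. Query the node left in $S$, if there is one. Return a lowest node among all nodes queried.

We need two lemmas. The first shows that no minimizer is discarded before one has been queried.

**Lemma 1.** *Let $f$ be peakless and let $u$ be a lowest node of $N[q]$. Then every node $t$ with $f(t)<f(u)$ satisfies $d(u,t)<d(q,t)$.*

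*Proof.* Since $t\ne q$, some neighbor $a$ of $q$ has $d(a,t)<d(q,t)$. We have $f(t)<f(u)\le f(a)$, so (P) gives $f(a)<f(q)$. If $u=a$, we are done. Otherwise, $u$ and $a$ are two neighbors of $q$ with values below $f(q)$. They are adjacent, since otherwise $(u,q,a)$ would be a shortest path with a peak at $q$. Now $d(a,t)<d(u,t)$ would imply $f(a)<f(u)$ by (P), contrary to the choice of $u$. Hence $d(u,t)\le d(a,t)<d(q,t)$. $\square$

The second lemma is the median argument of Emamjomeh-Zadeh et al. [7].

**Lemma 2.** *If $q$ is a median of $S$ and $u\in N[q]$, then $|S(q,u)|\le|S(u,q)|$. In particular, $|S(q,u)|\le|S|/2$.*

*Proof.* Moving from $q$ to $u$ changes each distance by at most one, so

$$0\le\sum_{s\in S}\big(d(u,s)-d(q,s)\big)=|S(u,q)|-|S(q,u)|.$$

The second claim follows because the two sets are disjoint. $\square$

*Proof of Theorem 1.* Fix a minimizer $t$. If $f(u)=f(t)$ in some round, then a minimizer has been queried. If not, Lemma 1 keeps $t$ in $S$ throughout, and Step 3 queries it. In both cases, the output is a minimizer.

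By Lemma 2, there are at most $\lfloor\log_2 n\rfloor$ rounds. Each uses at most $\Delta+1$ queries, and Step 3 uses at most one. For $\Delta\ge2$, the total is at most $(\Delta+2)\log_2 n\le2\Delta\log_2 n<3\Delta\ln n$. For $\Delta=1$, there are only two nodes to query, and $2<3\ln 2$. $\square$

### 3.2 Tight Query Complexity of Peakless Functions

Querying a whole neighborhood is wasteful when it removes only half of the candidates. In that situation, however, two queries already make good progress. Choosing between the two options gives a better bound.

**Theorem 2.** *A minimizer of a peakless function on a connected graph with $n\ge2$ nodes and maximum degree $\Delta$ can be found with at most $\frac{3(\Delta+1)}{\ln(\Delta+1)}\ln n$ queries.*

*Proof.* Let $D=\Delta+1$ and $r=\sqrt D>1$. Start with $S=V$. While $S\neq\emptyset$, take a median $q$ of $S$ and perform one of the following rounds.

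*Case 1: some neighbor $w$ of $q$ has $|S(q,w)|>|S|/r$.* By Lemma 2, also $|S(w,q)|>|S|/r$. Query $q$ and $w$, name them $x,y$ so that $f(x)\le f(y)$, and delete $S(x,y)$ from $S$. This multiplies $|S|$ by at most $1-1/r\le e^{-1/r}$. By (P), every deleted node has value at least $f(y)$.

*Case 2: there is no such neighbor.* Query $N[q]$, let $u$ be a lowest node of $N[q]$, and replace $S$ by $S(q,u)$. This multiplies $|S|$ by at most $1/r$. By Lemma 1, every deleted node has value at least $f(u)$.

Every node is eventually deleted, and its value is at least that of some queried node. Hence a lowest queried node is a minimizer.

To count the queries, let $c=D/\ln r=2D/\ln D$. Since $\ln D\le\sqrt D$, we have $c\ge2r$. In both cases, a round with $m$ queries therefore multiplies $|S|$ by at most $e^{-m/c}$. The set $S$ is nonempty before the last round, so the earlier rounds use at most $c\ln n$ queries in total. The last round uses at most $D$ queries, and $D\le D\ln n/\ln D$ because $n\ge D$. The sum is at most $3D\ln n/\ln D$. $\square$

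This matches the lower bound that Sandrock et al. [13] proved on complete trees, following Ben-Asher and Farchi [1]. For completeness, we include a direct proof. It uses the staircase functions known from local search, in the form given by Brânzei et al. [3].

**Theorem 3 (cf. [13, Theorem 2]).** *Let $k,h\ge2$. On the complete $k$-ary tree of height $h$, every deterministic algorithm for minimizing peakless functions makes at least $(k-1)h=\Omega\big(\frac{\Delta}{\log\Delta}\log n\big)$ queries in the worst case.*

*Proof.* For a leaf $t$, let $f_t(v)=-\operatorname{depth}(v)$ if $v$ lies on the path from the root to $t$, and $f_t(v)=\operatorname{depth}(v)$ otherwise. Every step away from $t$ strictly increases $f_t$. Once a path in a tree moves away from $t$, it continues to do so. Hence $f_t$ is peakless, and $t$ is its only minimizer.

An adversary maintains a current node and a set of its children, called *open*. Initially, these are the root and all its children. The invariant is that all answers agree with $f_t$ for every leaf $t$ in the subtree of an open child. These functions coincide outside those subtrees, so a query there is answered with their common value. A query $v$ in the subtree of an open child closes that child and is answered with $\operatorname{depth}(v)$. When only one open child remains and it is not a leaf, it becomes the current node and all its children are opened.

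Each level takes at least $k-1$ queries. After fewer than $(k-1)h$ queries, at least two leaves therefore remain possible. Finally, $\Delta=k+1$ and $n<k^{h+1}\le\Delta^{2h}$, so $(k-1)h\ge\frac{\Delta-2}{2\ln\Delta}\ln n$. $\square$

## 4 Related Work

Our argument draws on two lines of research: searching for a target in a graph, and optimizing structured functions on its nodes. Sandrock et al. [13] connected the two for peakless functions, and theirs is the closest earlier work. The problem, the $O(\Delta\log n)$ upper bound, the lower bound, and the edge comparison used in Case 1 of Theorem 2 are due to them.

*Binary search in graphs.* Emamjomeh-Zadeh et al. [7, Theorem 3] find a target with $\log_2 n$ queries when each query at another node returns the first edge of a shortest path to the target. Lemma 2 and the loop in our algorithm are theirs. Our addition is Lemma 1, which obtains such an edge from function values. An arbitrary improving neighbor would not suffice, since it may be as far from the minimizer as the current node.

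For the weaker edge queries, the same paper gives an $O\big(\frac{\Delta}{\log\Delta}\log n\big)$ bound on trees. Dereniowski et al. [6] treat edge queries on general graphs and allow erroneous answers. Our results concern exact function values and do not improve their bounds for edge queries.

*Optimization of graph functions.* Chepoi [5] developed the structure theory of peakless functions on graphs. Bénéteau et al. [2] study weaker variants, and their Lemma 2 records the monotonicity behind (P). The proof of Lemma 1 uses that the strictly lower neighbors of a node are pairwise adjacent, a property familiar from perfect elimination orderings of chordal graphs [8].

Best neighbors have been used in similar ways elsewhere. Moriguchi et al. [11] show that, for discrete midpoint convex functions on the integer lattice, a steepest descent method needs a number of steps equal to the distance to a nearest minimizer. Chalopin et al. [4] exploit local improvement to compute centers in special graph classes. Llewellyn et al. [10] find local minima of arbitrary functions by querying a separator and then the neighbors of its lowest node. Nguyen et al. [12] analyze descent to the best neighbor under noise, for a different notion of convexity. On a path, our problem is a discrete version of classical unimodal search [9].

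## 5 Future Work

Theorems 2 and 3 concern the worst graph of a given size and degree. Particular graphs can be much easier, and it would be useful to characterize the query complexity of each graph.

Our algorithms also need exact values and full knowledge of the graph. The questions raised in [13] about approximately peakless functions and partially known graphs are not settled here. For the former, a natural first step is a robust version of Lemma 1.

## 6 Conclusion

For a peakless function, the lowest node of a closed neighborhood is either a minimizer or a step toward every minimizer. Together with the median argument, this gives a short proof of the $4\Delta\log n$ bound on known connected graphs. Adding a two-query round shows that the deterministic worst-case query complexity has order $\frac{\Delta}{\log\Delta}\log n$.
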